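# Uniqueness of the components of a nonlinear PCA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Auto-Associative Composite (AAC) models generalize Principal Component Analysis (PCA) by writing the data as a sum of curves, each attached to an axis. We ask whether the data determine these curves when the axes are unknown. Consider a random vector, in any dimension, with a positive real-analytic density and an AAC model whose components are independent. We prove that a component is unique unless its law belongs to an explicit list. Up to scale, the list consists of the Gaussian laws and the logarithms of gamma, beta prime, and certain Kummer and generalized beta prime variables. The list is exact, and for Gaussian components we give a necessary and sufficient condition. We also prove, without any independence, that an AAC manifold with real-analytic curves determines each curve spanning at least four dimensions, modulo its flat directions. The proofs rest on the converse of Abel's theorem: two models of the same data produce an algebraic curve made of lines and conics.

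## 1 Problem statement

### 1.1 From approximation to components

Girard [5] introduced AAC models to replace the subspaces of PCA by manifolds. At each step, the current residual is projected on an axis, and a curve parametrized by this projection is subtracted. He showed that these models keep the approximation properties of PCA, and that PCA is the only additive one. The axes are chosen by maximizing an index, and nothing guarantees that another choice would lead to the same curves.

The curves can be interpreted as modes of variation only if they are a property of the data. In the linear case, the situation is well understood. A subspace does not determine its axes. On the other hand, by the Darmois–Skitovich theorem [4, 17], an independent component is unique unless it is Gaussian [3]. Our purpose is to establish the counterparts of these two facts for AAC models.

### 1.2 Some earlier results

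For unrestricted nonlinear maps, independent components are never unique in dimension at least two [9]. Uniqueness has been obtained for special classes, such as conformal maps [2], or analytic maps of sources whose densities have a kink [13].

Sums of curves are the additive decoders of Lachapelle et al. [10], with one-dimensional blocks. Their uniqueness theorem requires the first and second derivatives of the $d$ curves to be linearly independent, hence an ambient dimension $n\ge 2d$. It cannot apply to a vector with a density, for which $d=n$.

For $n=2$, an AAC model with independent components is an additive noise model [8]. Zhang and Hyvärinen [19] described five situations in which such a model can be reversed, the two axes being known. Multivariate results for observed variables are given in [15]. Welch, Zhang and Uhler [18] allow an unknown linear mixing of additive noise models. They assume Gaussian noises, and identify them up to linear transformations within layers.

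The non-Gaussian laws of our list are known from two-dimensional maps that preserve independence, starting with Lukacs [12]; see Sasada and Uozumi [16]. The examples of Section 4.3 are maps of this kind in logarithmic coordinates. What is new is that no other law can occur, whatever the dimension, the axes and the laws of the other components.

Our method comes from the work of Lie and Wirtinger on hypersurfaces that are sums of curves in two ways [11, 14]. We apply it to the graph of the log-density.

The results are stated in Section 2. Section 3 deals with manifolds and Section 4 with independent components. The proofs of the lemmas are gathered in the appendix.

## 2 Auto-Associative Composite models

### 2.1 Notations and Assumptions

**Definition 2.1** *An AAC model of dimension $d$ in $\mathbb R^n$ consists of a centre $c$, axes $a^1,\dots,a^d$ and continuous restoration functions $S^k:\mathbb R\to\mathbb R^n$ such that:*

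**(A0)** $S^k(0)=0$,

**(A1)** $\langle a^k,S^k(t)\rangle=t$,

**(A2)** *the axes are orthonormal,*

**(A3)** $\langle a^i,S^k(t)\rangle=0$ *for $i<k$.*

Starting from $r_0=x-c$, the algorithm of [5] computes
$$t_k(x)=\langle a^k,r_{k-1}\rangle,\qquad r_k=r_{k-1}-S^k(t_k(x)).$$
The manifold of the model is $M=\{x: r_d=0\}$. By **(A1)** and **(A3)**, the map
$$\Phi(t)=c+\sum_{k=1}^d S^k(t_k)$$
is a bijection from $\mathbb R^d$ onto $M$, with inverse $x\mapsto(t_k(x))_k$. When $d=n$, we have $M=\mathbb R^n$. The map $\Phi$ is then unit triangular in the basis of the axes, so it preserves Lebesgue measure.

The objects of a second model carry a tilde, except for its parameters, which are written $s_j$.

**Definition 2.2** *An independent model of a random vector $X\in\mathbb R^n$ is an AAC model of dimension $n$ whose components $T_k=t_k(X)$ are independent. The component $T_k$ is identifiable if every independent model of $X$ has a component $\tilde T_j$ which is an affine function of $T_k$, with $\tilde S^j(\tilde T_j)-S^k(T_k)$ constant.*

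**Definition 2.3** *A law on $\mathbb R$ is exceptional if its density with respect to $dt$ is proportional to one of the following, where $z=e^{\lambda t}$ and $\lambda\neq0$.*

| | Density | Parameters | Associated functions |
|---|---|---|---|
| (E1) | Gaussian | | $t,\ t^2$ |
| (E2) | $z^\alpha e^{-az}(1+bz)^{-\gamma}$ | $\alpha,a,b>0$, $\gamma\ge0$ | $t,\ z,\ \log(1+bz)$ |
| (E3) | $z^\alpha(1+az)^{-\beta}(1+bz)^{-\gamma}$ | $a,b,\beta>0$, $\gamma\geq0$, $0<\alpha<\beta+\gamma$ | $t,\ \log(1+az),\ \log(1+bz)$ |

*The function $\log(1+bz)$ is omitted when $\gamma=0$.*

### 2.2 Uniqueness properties

The first result involves no probability.

**Theorem 1** *Let two AAC models with real-analytic restoration functions have the same manifold $M$. Let $V$ be the space of the directions tangent to $M$ at all its points. Project the restoration functions on $\mathbb R^n/V$ and discard those which become zero. The remaining ones can be grouped into blocks, each containing the same number $m$ of functions from both models, such that:*

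1. *On $M$, the sums $\sum S^k(t_k)$ and $\sum\tilde S^j(s_j)$ over a block differ by a constant.*
2. *If $m\ge2$, the functions of the block together span a space of dimension $m+1$, and each of them spans a space of dimension at most 3.*

*The bound 3 cannot be lowered.*

Thus, modulo $V$, a curve spanning four dimensions is determined by the manifold alone. All the remaining curves are determined as soon as any $m\ge2$ of them span at least $m+2$ dimensions. This can happen with $n=d+2$: take $S^k(t)=ta^k+t^2q_k$, where the $q_k$ are pairwise independent and orthogonal to all the axes.

The second result is the analogue of the Darmois–Skitovich theorem. Its only regularity assumption bears on the law of $X$.

**Theorem 2** *Let $X$ have a positive real-analytic density on $\mathbb R^n$, and consider an independent model of $X$.*

1. *If $T_k$ is not identifiable, then its law is exceptional. Moreover, $S^k$ is a linear combination, with vector coefficients, of a constant and the associated functions.*
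2. *Every exceptional law is the law of a non-identifiable component of such a vector in $\mathbb R^2$.*
3. *A Gaussian component $T_k$ is non-identifiable if and only if there is another Gaussian component $T_{k'}$ such that $S^k$ and $S^{k'}$ are polynomials of degree at most 2 with*
$$\operatorname{var}(T_k)\,(S^k)''=\operatorname{var}(T_{k'})\,(S^{k'})''.$$

The first item concerns each component separately. A non-exceptional component is identifiable even if all the others are exceptional.

## 3 Manifolds with two decompositions

### 3.1 Triangular pairs

Both theorems are reduced to the following situation.

**Definition 3.1** *A triangular pair in a finite-dimensional real vector space consists of real-analytic curves $\Gamma_1,\dots,\Gamma_d$ and $\tilde\Gamma_1,\dots,\tilde\Gamma_d$, defined on $\mathbb R$, such that:*

**(B1)** *There are linear forms $\ell_k$ with $\ell_k(\Gamma_k')=1$ and $\ell_k(\Gamma'_{k'})=0$ for $k'>k$. There are similar forms $\tilde\ell_j$ for the second family.*

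**(B2)** *Up to a translation, $\sum\Gamma_k(t_k)$ and $\sum\tilde\Gamma_j(s_j)$ have the same image $M$.*

**(B3)** *None of the vectors $\Gamma_k''(t_k)$, $\tilde\Gamma_j''(s_j)$ is tangent to $M$ everywhere.*

By **(B1)**, $t$ and $s$ are global analytic coordinates on $M$. Let $J_{jk}=\partial s_j/\partial t_k$ and $K=J^{-1}$, so that
$$\Gamma_k'=\sum_jJ_{jk}\tilde\Gamma_j',\qquad \tilde\Gamma_j'=\sum_kK_{kj}\Gamma_k'.\tag{1}$$
Join $\Gamma_k$ and $\tilde\Gamma_j$ by an edge when $J_{jk}\not\equiv0$. The connected components of this graph are the *blocks*.

**Lemma 3.1** *We have $J_{jk}\not\equiv0$ if and only if $K_{kj}\not\equiv0$. A block contains the same number $m$ of curves from each family. Its variables $s_j$ depend only on its variables $t_k$, and conversely. Its two partial sums differ by a constant, and its curves form a triangular pair.*

We now fix a block with $m\ge2$ and renumber its curves from 1 to $m$, keeping their order. From here on, $M$ and $J$ refer to this block. Let $\Lambda_k$ be the span of all the values of $\Gamma_k',\dots,\Gamma_m'$, and put $U=\Lambda_1$.

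We work near a generic point of $M$. A *relation* is a family of holomorphic germs $(f_k;g_j)$, each taken modulo constants, such that $\sum f_k(t_k)-\sum g_j(s_j)$ is constant.

**Lemma 3.2**

1. *We have $\dim\Lambda_k=m-k+2$. Every relation equals $(f(\Gamma_k);f(\tilde\Gamma_j))$ for a unique complex linear form $f$ on $U$.*
2. *If $\xi\ne0$ is a form on $U$ vanishing on the tangent space of $M$, then all the numbers $\xi(\Gamma_k'')$ and $\xi(\tilde\Gamma_j'')$ are nonzero.*
3. *If a set $I$ of curves satisfies $\sum_{I}\Gamma_k'\,dt_k=\sum_{I}\tilde\Gamma_j'\,ds_j$, then $I$ is empty or is the whole block.*

### 3.2 Lines and conics

Let $C$ be a reduced complex projective curve. An *abelian differential* on $C$ is a meromorphic form $\eta$ on its normalization with the following property. At each point of $C$, and for each germ $g$ of regular function, the residues of $g\eta$ on the branches add up to zero. These forms are the global sections of the dualizing sheaf $\omega_C$ [1].

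We use the following classical result; see [6, 7] and [14, Sections 3.2 and 4.1].

**Abel's theorem and its converse.** *Consider $r$ germs of smooth curves in $\mathbb P^m(\mathbb C)$ meeting a hyperplane $H_0$ transversally at distinct points. Let $p_i(H)$ be their intersections with a hyperplane $H$ near $H_0$. Suppose that $\sum p_i^*\eta_i=0$ for some holomorphic forms $\eta_i$ on the germs, none identically zero. Then the germs lie on a reduced curve $C$ of degree $r$. Moreover, the families $(\eta_i)$ with $\sum p_i^*\eta_i=0$ are exactly the restrictions of the abelian differentials of $C$.*

We apply it to the $2m$ *arcs* $[\Gamma_k'(t_k)]$ and $[\tilde\Gamma_j'(s_j)]$ in the complex projective space of $U$. For a linear form $f$, let $\eta_f$ be equal to $f(\Gamma_k')\,dt_k$ on the arcs of the first family, and to $-f(\tilde\Gamma_j')\,ds_j$ on those of the second.

**Lemma 3.3** *The arcs lie on a reduced curve $C$ of degree $2m$, whose abelian differentials are exactly the $\eta_f$. Each irreducible component of $C$ is either a line containing one arc, or a smooth conic containing one arc of each family.*

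We write $C_k$ and $\tilde C_j$ for the components containing the arcs of $\Gamma_k$ and $\tilde\Gamma_j$. Since $\dim\Lambda_m=2$, the component $C_m$ is a line. So is $\tilde C_m$.

**Proof of Theorem 1:** Let $I_0$ be the set of the indices $k$ such that $(S^k)''(t_k)$ is tangent to $M$ everywhere.

For $k\in I_0$, the vector $(S^k)''(t_k)$ is orthogonal to $a^1,\dots,a^k$. It is therefore a combination of the $(S^{k'})'(t_{k'})$ with $k'>k$, whatever the values of these $t_{k'}$. Hence it lies in $V$. It follows that $(S^k)'$ is constant modulo $V$. As $(S^k)'(t_k)$ is tangent, $S^k$ takes its values in $V$.

Conversely, write $v\in V$ as $\sum\beta_k(t)(S^k)'(t_k)$. Differentiating in $t_k$ shows that $\beta_k(S^k)''$ is tangent. By analyticity, $\beta_k\equiv0$ for $k\notin I_0$. Thus, at every point, the $(S^k)'(t_k)$ with $k\in I_0$ form a basis of $V$.

For $k\notin I_0$, a unit triangular system gives a form $\ell_k=\langle a^k+\sum_{i<k}c_ia^i,\cdot\rangle$ vanishing on $V$. The curves with $k\notin I_0$ therefore satisfy **(B1)** and **(B3)** in $\mathbb R^n/V$. The same holds for the second model, and we obtain a triangular pair.

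Item 1 is Lemma 3.1. Item 2 follows from Lemmas 3.2 and 3.3, since a line or a conic spans a vector space of dimension at most 3. The bound is attained in Section 4.3. □

## 4 Independent components

### 4.1 The graph of the log-density

Consider two independent models of $X$, under the assumption of Theorem 2. Let $p$ be the density of $X$, and let $e^{\varphi_k}$ and $e^{\tilde\varphi_j}$ be those of the components. Since $\Phi$ preserves Lebesgue measure,
$$\log p(\Phi(t))=\sum_k\varphi_k(t_k).$$
The graph of $\log p$ is thus, up to a translation, the sum of the curves $\Gamma_k=(S^k,\varphi_k)$. It is also the sum of the curves $\tilde\Gamma_j=(\tilde S^j,\tilde\varphi_j)$.

**Lemma 4.1** *These curves are real-analytic and form a triangular pair in $\mathbb R^{n+1}$. The Jacobian determinant of each block is constant.*

In a block with $m=1$, the variable $s_j$ is therefore affine in $t_k$, and $S^k(t_k)-\tilde S^j(s_j)$ is constant. It remains to describe the blocks with $m\geq2$. We fix one of them.

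The form $dt_k$ extends to $C_k$ as $\eta_{\ell_k}$, and $ds_j$ extends to $\tilde C_j$ as $-\eta_{\tilde\ell_j}$.

**Lemma 4.2** *The form $dt_k$ has exactly two poles on $C_k$, counted with multiplicity. The same holds for $ds_j$ on $\tilde C_j$.*

**Lemma 4.3** *If $C_k=\tilde C_j$ is a conic, the polar divisor of $ds_j$ is the zero divisor of $\ell_k$ on this conic. The polar divisor of $dt_k$ is the zero divisor of $\tilde\ell_j$.*

### 4.2 The exceptional laws

The curve $C_k$ and the form $dt_k$ are real. Parametrize $C_k$ by a vector polynomial $W(z)$ of degree 1 or 2, without zeros on $\mathbb P^1$, and put $D=\ell_k(W)$. Then
$$\Gamma_k'=W(z)/D(z).\tag{2}$$
By Lemma 4.2, the coordinate $z$ can be chosen so that one of the following holds, with $\lambda$ real:

- $z=t_k$, if the pole is double;
- $z=e^{\lambda t_k}$, if the two poles are real and distinct;
- $z=e^{i\lambda t_k}$, if they are conjugate.

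By analytic continuation, (2) holds for all real $t_k$. In particular, $D$ does not vanish along the way. The third case is impossible, because $\varphi_k'$ would be periodic and $e^{\varphi_k}$ would not be integrable. Hence all the poles of the forms $dt_k$ and $ds_j$ are real.

**Lines.** If $z=t_k$, the zero of $D$ is at infinity. If $z=e^{\lambda t_k}$, it lies in $[-\infty,0]$, and we may assume that it is not 0 by changing $z$ into $1/z$. Integrating (2), we find that $\Gamma_k(t)$ is, up to a constant, one of
$$v_0t+v_1t^2,\qquad v_0t+v_1z,\qquad v_0t+v_1\log(1+az),\quad a>0.\tag{3}$$

**Conics.** Let $C_k=\tilde C_j$. By Lemma 4.3, the zeros of $D$ are the poles of $ds_j$, so they are real.

Suppose that $z=t_k$. Both zeros of $D$ are then at infinity, and $s_j$ is an affine function of $z$ on the conic. By the definition of $\eta_f$, we get $\tilde\varphi_j(s_j(z))=-\varphi_k(z)+\text{const}$ for all real $z$. This is impossible, since $e^{\varphi_k}$ and $e^{-\varphi_k}$ cannot both be integrable. By symmetry, $ds_j$ has no double pole either.

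Thus $z=e^{\lambda t_k}$, and $D$ has two distinct zeros in $[-\infty,0]$. Up to a constant and to the change $z\to1/z$, the curve $\Gamma_k(t)$ is one of
$$v_0t+v_1z+v_2\log(1+bz),\qquad v_0t+v_1\log(1+az)+v_2\log(1+bz),\tag{4}$$
with $a,b>0$ and $a\neq b$, or else
$$v_0t+v_1z+v_2/z.\tag{5}$$
In each case $v_0,v_1,v_2$ are linearly independent.

We call *quadratic* the curves of the first type in (3).

**Lemma 4.4** *Either all the curves of the block are quadratic, or none is. Case (5) does not occur.*

**Lemma 4.5** *If the curves are quadratic, all the components of the block are Gaussian, and $\operatorname{var}(T_k)(S^k)''$ does not depend on $k$.*

**Proof of Theorem 2, item 1:** If $T_k$ is not identifiable, it belongs to a block with $m\ge2$ for some second model. Then $\Gamma_k=(S^k,\varphi_k)$ is given by (3) or (4). This yields the form of $S^k$ and of the density. Only the ranges of the parameters remain to be checked.

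In case (3), integrability gives (E1), or (E2) or (E3) with $\gamma=0$.

In case (4), write the density as in (E2) or (E3), with coefficients of unknown signs. As $s_j$ runs over $\mathbb R$, the point $z$ runs over a real arc joining the two zeros of $D$. This arc avoids the zeros of $\tilde\ell_j$, which are $0$ and $\infty$ by Lemma 4.3. So it lies in the negative half-line.

On this arc, $d\tilde\varphi_j$ is the opposite of the continuation of $d\varphi_k$, and $ds_j$ is proportional to $dz/D$. In the variable $z$, the law of $\tilde T_j$ therefore has a density proportional to
$$|z|^{-\alpha}e^{az}|1+bz|^{\gamma-1}\quad\text{on }(-\infty,-1/b),$$
or to
$$|z|^{-\alpha}|1+az|^{\beta-1}|1+bz|^{\gamma-1}\quad\text{between }-1/a\text{ and }-1/b.$$
Integrability forces $\gamma>0$, and $\beta>0$ in the second case.

The integrability of $e^{\varphi_k}$ gives $\alpha>0$, together with $a\ge0$ in the first case and $\alpha<\beta+\gamma$ in the second. Finally, $a=0$ in the first case would require $\alpha<\gamma$ for $T_k$ and $\alpha>\gamma$ for $\tilde T_j$. Hence $a>0$. □

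**Proof of Theorem 2, item 3:** A Gaussian component in a block with $m\geq 2$ has a quadratic curve, since the other types are not Gaussian. The condition is thus necessary, by Lemmas 4.4 and 4.5.

Conversely, suppose that it holds, say with $k<k'$. Let $u,u'$ be the two standardized components. Then
$$S^k(T_k)+S^{k'}(T_{k'})=\text{const}+vu+v'u'+q(u^2+u'^2).$$
Replace $(u,u')$ by $(u\pm u')/\sqrt2$, and $(v,v')$ by $v_\pm=(v\pm v')/\sqrt2$. This gives two new curves with independent parameters and the same sum.

Let $L_i=\operatorname{span}(a^i,\dots,a^n)$, with $L_{n+1}=0$. We have $q\in L_{k'+1}$, $v\in L_k\setminus L_{k+1}$ and $v'\in L_{k'}\setminus L_{k'+1}$. Remove the curves $k$ and $k'$, and insert the new ones at the former place of curve $k'$. In the flag $(L_i)$, replace $L_k,\dots,L_{k'}$ by
$$L_{k+1}+\mathbb Rv,\ \dots,\ L_{k'}+\mathbb Rv,\ \ L_{k'+1}+\mathbb Rv_-.$$
The derivative of each curve lies in the corresponding space, and is a nonzero constant modulo the next one. Orthonormalizing the flag, rescaling the parameters and moving the centre, we obtain an independent model. None of its components is affine in $T_k$ or in $T_{k'}$. □

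### 4.3 Examples

**Proof of Theorem 2, item 2:** The standard Gaussian law on $\mathbb R^2$ gives (E1). For the other laws, put $u=e^{x_1}$ and $v=e^{x_2}$, and let $\gamma>0$.

First consider the density proportional to $u^\alpha v^\gamma e^{-au-v-buv}$. With $v'=v(1+bu)$ and $u'=u(a+bv)$, this function factorizes in two ways:
$$\big[u^\alpha e^{-au}(1+bu)^{-\gamma}\big]\big[v'^\gamma e^{-v'}\big]=\big[v^\gamma e^{-v}(a+bv)^{-\alpha}\big]\big[u'^\alpha e^{-u'}\big].$$

Next, for $a\ne b$, consider $u^\alpha v^\gamma(1+au+v+buv)^{-\beta-\gamma}$. With $v'=v(1+bu)/(1+au)$ and $u'=u(a+bv)/(1+v)$, it equals both
$$\big[u^\alpha(1+au)^{-\beta}(1+bu)^{-\gamma}\big]\big[v'^\gamma(1+v')^{-\beta-\gamma}\big]$$
and
$$\big[v^\gamma(1+v)^{\alpha-\beta-\gamma}(a+bv)^{-\alpha}\big]\big[u'^\alpha(1+u')^{-\beta-\gamma}\big].$$

In both examples, $(x_1,\log v')$ and $(x_2,\log u')$ are, up to constants, the components of two independent models. Their axes are $(e_1,e_2)$ and $(e_2,e_1)$. No component of one model is affine in a component of the other.

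The variable $x_1$ realizes (E2) and (E3) with $\gamma>0$, and $a\ne b$ in (E3). The variable $\log v'$ realizes all the laws with $\gamma=0$, which include the case $a=b$ of (E3). Rescaling and translating a coordinate gives all the scales and locations. □

In the first example, the graph of the log-density is an AAC manifold of dimension 2 in $\mathbb R^3$, with $V=0$. Its first curve spans $\mathbb R^3$ and is not a curve of the second model. This proves the last assertion of Theorem 1.

### 4.4 Discussion

Theorem 2 covers data scattered around a manifold. Let $X=c+\sum_{k\le d}S^k(T_k)+\varepsilon$, with analytic $S^k$ and independent $T_k$ having positive analytic densities. Suppose that $\varepsilon$ is an independent Gaussian vector, nondegenerate on the orthogonal complement of the axes. Adding the principal axes of $\varepsilon$ gives an independent model. If none of the $d$ pairs $(T_k,S^k)$ has the form described in item 1, every independent model of $X$ contains these $d$ curves.

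The theorem also provides a criterion for choosing the axes. Since $\Phi$ preserves Lebesgue measure, $\sum_k h(T_k)-h(X)$ is the mutual information of the components whenever the entropies $h$ are finite. If $X$ has an independent model with finite entropies, the minimizers of $\sum_kh(T_k)$ are therefore independent models. Under the assumption of Theorem 2, they all recover the non-exceptional components.

## 5 Conclusion

For a positive analytic density, an independent component of an AAC model is unique outside an exact list of laws. For analytic curves, the manifold alone determines, modulo its flat directions, those which span at least four dimensions.

These results concern the law of the data and give no rate of estimation. They do not cover non-analytic densities, such as those generated by splines with true knots. For a non-Gaussian exceptional component, we have not characterized the models in which uniqueness actually fails.

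## Appendix: Proof of Lemmas

### Proof of Lemma 3.1

The forms $y=(\ell_1,\dots,\ell_d)$ are coordinates on $M$. They are additive in $t$ and in $s$. Let $F$ be a function on $M$ which is also additive in $t$ and in $s$.

The mixed derivatives of $F$ and of $y$ vanish. Hence the Hessian $D^2F$, computed in the coordinates $y$, is diagonal in the frame $(\partial/\partial t_k)$ and in the frame $(\partial/\partial s_j)$. Let $h_k(F)$ and $\tilde h_j(F)$ be its diagonal entries. Evaluating it on $(\partial/\partial t_k,\partial/\partial s_j)$ gives
$$h_k(F)\,K_{kj}=\tilde h_j(F)\,J_{jk}.\tag{6}$$

If $F$ is the restriction of a linear form, then $h_k(F)=\xi(\Gamma_k'')$ and $\tilde h_j(F)=\xi(\tilde\Gamma_j'')$, where $\xi=F-(DF)\circ y$ vanishes on the tangent space. By **(B3)**, each condition $h_k(F)\equiv0$ or $\tilde h_j(F)\equiv0$ defines a proper subspace of linear forms. Choose $F_0$ outside all of them. Then (6) gives the first claim.

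The invertible matrix $J$ is block diagonal, so its blocks are square and the variables separate. By (1), the difference of the two partial sums of a block has zero differential. Conditions **(B1)** and **(B3)** pass to subfamilies. □

### Proof of Lemma 3.2

Apply the previous proof to the block. At a generic point, the $h_k(F_0)$ and $\tilde h_j(F_0)$ are nonzero, and so are the entries of $J$ and $K$ along the edges.

Let $F=\sum f_k(t_k)$ come from a relation. By (6), the ratios $h_k(F)/h_k(F_0)$ and $\tilde h_j(F)/\tilde h_j(F_0)$ agree along each edge. Since the block is connected, $D^2F=\mu\,D^2F_0$ for some function $\mu$. The symmetry of third derivatives gives
$$\partial_i\mu\;\nabla\partial_{i'}F_0=\partial_{i'}\mu\;\nabla\partial_iF_0 .$$
The rows of $D^2F_0$ are independent and $m\geq2$, so $\mu$ is constant. Thus $F-\mu F_0$ is affine in $y$.

The relations therefore form a space of dimension $m+1$, spanned by linear forms. A form on $U$ giving the zero relation kills every $\Gamma_k'$, hence is zero. So $\dim U=m+1$.

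By **(B3)**, $\dim\Lambda_m\geq2$. By **(B1)**, $\Lambda_{k+1}\subset\Lambda_k\cap\ker\ell_k\ne\Lambda_k$. This forces $\dim\Lambda_k=m-k+2$ and proves item 1.

As $M$ is a hypersurface in a translate of $U$, the form $\xi$ is proportional to $F_0-(DF_0)\circ y$. This gives item 2.

For item 3, evaluate the identity on $\partial/\partial t_k$ and compare with (1). If $\Gamma_k\in I$, then $J_{jk}=0$ whenever $\tilde\Gamma_j\notin I$. If $\Gamma_k\notin I$, then $J_{jk}=0$ whenever $\tilde\Gamma_j\in I$. So no edge leaves $I$. □

### Proof of Lemma 3.3

By Lemma 3.2, item 2, the second fundamental form of $M$ is nondegenerate. The tangent hyperplanes of the complexification of $M$ thus fill a neighbourhood of a hyperplane $H_0$. The tangent hyperplane at the point of parameters $t$ and $s$ meets the arcs transversally, at $[\Gamma_k'(t_k)]$ and $[\tilde\Gamma_j'(s_j)]$.

These points are distinct. Within one family, the vectors are independent. If $\Gamma_k'$ and $\tilde\Gamma_j'$ were proportional at our generic point, (1) and Lemma 3.1 would make them a block on their own.

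The families of forms with $\sum p_i^*\eta_i=0$ are the families $(df_k;-dg_j)$ coming from relations. By Lemma 3.2, they are the $\eta_f$. For a generic $f$, none of the $2m$ forms is zero. The converse of Abel's theorem then gives $C$ and its abelian differentials.

Since $C$ has degree $2m$, the degree of each irreducible component is the number of arcs that it contains. If $k<k'$, the form $\ell_k$ vanishes on the arc of $\Gamma_{k'}$ and not on that of $\Gamma_k$. These two arcs are therefore on different components, and the same holds for the second family. Every component thus has degree 1 or 2. □

### Proof of Lemma 4.1

The density $p\circ\Phi$ of $T$ is continuous and positive. By independence, it is everywhere a product of continuous positive densities.

Put $\sigma(t)=S^1(t)-ta^1$, and let $e^\chi$ be the density of $\sum_{k\ge2}S^k(T_k)$ on $(a^1)^\perp$. Then
$$\log p(c+ta^1+y)=\varphi_1(t)+\chi(y-\sigma(t)).$$
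Taking $t=0$ shows that $\chi$ is analytic. Differentiating in $y$ shows that $t\mapsto\nabla\chi(y-\sigma(t))$ is analytic for each $y$.

The Hessians of $\chi$ have no common kernel. Otherwise $\chi$ would be affine along a direction, and $e^\chi$ would not be integrable. Given $t_0$, we can thus choose finitely many points $y_i$ such that $w\mapsto(\nabla\chi(y_i-w))_i$ is an immersion at $\sigma(t_0)$. This map has a local analytic left inverse. As $\sigma$ is continuous, it is analytic near $t_0$, and so is $\varphi_1$. Repeating the argument with $e^\chi$ shows that all the curves are analytic.

Conditions **(B1)** and **(B2)** are clear. For **(B3)**, we must show that
$$\varphi_k''-\langle\nabla\log p,(S^k)''\rangle\not\equiv0.$$
For each $k'>k$, take for $t_{k'}$ a critical point of $\varphi_{k'}$. One exists because $e^{\varphi_{k'}}$ is integrable. Then $\nabla\log p$ is orthogonal to $a^{k+1},\dots,a^n$, hence to $(S^k)''$. The expression reduces to $\varphi_k''(t_k)$, which is not identically zero.

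Finally, the Jacobian determinant of the whole map $t\mapsto s$ is $\pm1$. It is the product, up to sign, of the determinants of the blocks. These depend on disjoint groups of variables, so each is constant. □

### Proof of Lemma 4.2

*A restriction formula.* Let $Z$ be a reduced projective curve with a smooth rational component $R$, and let $Z'$ be the union of the other components. Let $N$ be the scheme $R\cap Z'$, viewed as a divisor on $R$. Write $N=\sum N_a$ according to the connected components $Z_a'$ of $Z'$. We claim that the restrictions to $R$ of the abelian differentials of $Z$ form the space
$$\bigoplus_aH^0\big(R,\omega_R(N_a)\big).\tag{7}$$

Indeed, the ideal of $Z'$ in $\mathcal O_Z$ is $\mathcal O_R(-N)$. Duality [1] gives an exact sequence
$$0\to\omega_{Z'}\to\omega_Z\to\omega_R(N)\to0 .$$
Its connecting map takes values in $H^1(\omega_{Z'})=H^0(\mathcal O_{Z'})^*$. It sends a form to its sums of residues on the divisors $N_a$. The restrictions are thus the forms with poles bounded by $N$ for which all these sums vanish. Partial fractions give (7). The summand of index $a$ has dimension $\max(\deg N_a-1,0)$.

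*Case $k<m$.* Take $R=C_k$, and let $Z$ be $C$ with the components $C_{k+1},\dots,C_m$ removed. The abelian differentials of $Z$ are those of $C$ which vanish on the removed components. They are the $\eta_f$ with $f=0$ on $\Lambda_{k+1}$.

On $\Lambda_k$, such an $f$ is a multiple of $\ell_k$. The space (7) is therefore the line spanned by $dt_k$. Hence one divisor $N_a$ has degree 2, and it is the polar divisor of $dt_k$.

*Case $k=m$.* Let $o$ span the common kernel of $\ell_1,\dots,\ell_m$ in $U$. It is the kernel of $\ell_m$ in $\Lambda_m$. Define $\tilde o$ in the same way.

Put $\xi=\det(\Gamma_1',\dots,\Gamma_m',\cdot)$. By **(B1)**, $\xi(o)$ is a nonzero constant. By (1), $\xi=\det J\cdot\det(\tilde\Gamma_1',\dots,\tilde\Gamma_m',\cdot)$. Since $\det J$ is constant, $\xi(\tilde o)$ is constant too. As $[\xi]$ fills an open set, $[o]=[\tilde o]$. The two distinct lines $C_m$ and $\tilde C_m$ therefore meet at $[o]$.

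Now take $Z=C$ and $R=C_m$. The space (7) has dimension 2. The quotient of two of its elements is a quotient $f/f'$ of linear forms, so it has degree at most 1 on the line. If two divisors $N_a$ had degree 2, the quotient of the corresponding forms would have degree 2. Hence one $N_a$ has degree 3, and the others have degree at most 1.

Suppose that some $Z_a'$ has $\deg N_a\le1$. The $\eta_f$ are then regular on $C_m$ at the points of $N_a$. Keeping $\eta_f$ on $Z_a'$ and replacing it by zero elsewhere gives an abelian differential, for every $f$. By Abel's theorem, this contradicts Lemma 3.2, item 3.

So $Z'$ is connected and $\deg N=3$. The restrictions of the $\eta_f$ fill $H^0(\omega_R(N))$, where $\omega_R(N)\simeq\mathcal O(1)$. As a section of this bundle, $\eta_f$ vanishes exactly where $f$ does. Since $[o]$ belongs to $N$, the polar divisor of $dt_m$ is $N-[o]$, which has degree 2.

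The second family is treated in the same way. □

### Proof of Lemma 4.3

The determinant of the second fundamental form can be computed in both frames:
$$\prod_k\xi(\Gamma_k'')=(\det J)^2\prod_j\xi(\tilde\Gamma_j'').\tag{8}$$
Here $\det J$ is constant, and we regard all the parameters as functions of the tangent form $\xi$. The factor coming from a line is a rational function of $\xi$.

Parametrize the conic by $W(z)$. Write $\eta_f=f(W)\rho\,dz$ with $\rho$ rational, and put $D=\ell_k(W)$ and $\tilde D=\tilde\ell_j(W)$. Then
$$dt_k=D\rho\,dz,\qquad ds_j=-\tilde D\rho\,dz.$$
Let $z_+$ and $z_-$ be the roots of the quadratic polynomial $\xi(W(z))$, corresponding to $\Gamma_k$ and $\tilde\Gamma_j$. We have
$$\xi(\Gamma_k'')=\frac{\xi(W')}{D^2\rho}(z_+),\qquad \xi(\tilde\Gamma_j'')=-\frac{\xi(W')}{\tilde D^2\rho}(z_-),$$
and $\xi(W'(z_-))=-\xi(W'(z_+))$. The conic thus contributes to (8) the ratio
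$$\frac{\xi(\Gamma_k'')}{\xi(\tilde\Gamma_j'')}=\frac{(\tilde D^2\rho)(z_-)}{(D^2\rho)(z_+)}.\tag{9}$$

The discriminant of $\xi(W(z))$ is a quadratic form of rank 3 in $\xi$. It is irreducible, and it determines the conic. The square roots of the discriminants of the various conics are therefore independent over $\mathbb C(\xi)$. Hence there is a field automorphism which exchanges $z_+$ and $z_-$ for our conic and fixes the roots for all the others.

By (8), this automorphism leaves (9) unchanged. This means that
$$(D\tilde D\rho)^2(z_+)=(D\tilde D\rho)^2(z_-).$$
As $(z_+,z_-)$ fills an open subset of $\mathbb C^2$, the function $D\tilde D\rho$ is constant. Thus $ds_j$ is proportional to $dz/D$, and $dt_k$ to $dz/\tilde D$. □

### Proof of Lemma 4.4

Split each curve as $\Gamma_k=A_k+R_k$. For a quadratic curve, put $A_k=0$. For the others, $A_k$ gathers the terms in $t=\lambda^{-1}\log z$, $\log(1+az)$ and $\log(1+bz)$, and $R_k$ gathers those in $z$ and $1/z$. Split $\tilde\Gamma_j$ in the same way.

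Each coordinate $z$ is an algebraic function of $\xi$. When $\xi$ moves on a generic complex line, these functions are meromorphic on a common compact Riemann surface. The differential of $\sum A_k-\sum\tilde A_j$ has only simple poles there. It is the opposite of the differential of the meromorphic function $\sum R_k-\sum\tilde R_j$. That function thus has no pole, so it is constant. Hence
$$\sum A_k'\,dt_k=\sum\tilde A_j'\,ds_j,\qquad \sum R_k'\,dt_k=\sum\tilde R_j'\,ds_j.\tag{10}$$

The functions appearing in a given curve are linearly independent modulo constants. So **(B1)** gives $\ell_k(A_k')=1$ for a non-quadratic curve, and $\ell_k(A_{k'}')=0$ for $k'>k$. The vectors $A_k'$ of the non-quadratic curves are therefore independent, and so are the $\tilde A_j'$.

Evaluate the first identity of (10) on $\partial/\partial t_k$, with $\Gamma_k$ quadratic. This gives $J_{jk}=0$ for every non-quadratic $\tilde\Gamma_j$. The symmetric argument and Lemma 3.1 show that no edge joins curves of different types. The first claim follows.

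Suppose now that no curve is quadratic. By (10), each linear form $f$ gives two relations, $(f(A_k);f(\tilde A_j))$ and $(f(R_k);f(\tilde R_j))$. These two spaces of relations intersect trivially. The first has dimension at least $m$, because the $A_k'$ are independent. By Lemma 3.2, the second has dimension at most 1. A curve of type (5) would give it dimension at least 2, since $v_1$ and $v_2$ are independent. □

### Proof of Lemma 4.5

Each log-density is a polynomial of degree at most 2, so the components are Gaussian. In terms of the standardized variable $u$, each curve is a constant plus $v_iu+w_iu^2$, where the last coordinate of $w_i$ is $-1/2$.

On the corresponding line, the only possible pole of $\eta_f$ is the point $[w_i]$. Keep $\eta_f$ on the lines such that $[w_i]=[w_1]$, and replace it by zero on the others. At $[w_1]$, the sums of residues are unchanged, because the removed forms are regular there. At every other point, the forms that we kept are regular. We thus obtain an abelian differential, for every $f$.

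By Abel's theorem and Lemma 3.2, item 3, all the points $[w_i]$ coincide. The vectors $w_i$ have the same last coordinate, so they are equal. For the curve $\Gamma_k$, the first $n$ coordinates of this vector are $\tfrac12\operatorname{var}(T_k)(S^k)''$. □
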